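# Decoupling Voronoi Cells in Finite Mixture Estimation with Many Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voronoi-based partial optimal transport (VPOT) measures the error of a fitted mixing measure by a sum of local terms, one for each Voronoi cell. Known bounds control this sum when the number of cells is fixed. We ask whether the error in one cell is affected by the presence of many others. For location mixtures with $k_0\le n^{1-\eta}$ cells of comparable mass, in any fixed dimension, we show that the worst-case risk of the maximum likelihood estimator in a given cell has exact order
$$\sqrt{\frac{\Lambda}{nk_0}},\qquad \Lambda=\log\Big(\mathrm e+\frac{k_0}{k-k_*+1}\Big),$$
where $k$ and $k_*$ are the fitted and true numbers of components. The logarithm arises because distant cells compete for fitted atoms. Fitting the correct number of components is therefore locally suboptimal, while adding $k_0$ redundant components attains the minimax rate. The result covers Gaussian and logistic kernels and requires no separation or lower bound on weights within a cell. We also show that zeros of the kernel's Fourier transform can couple the cells polynomially, for every estimator.

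## 1 Introduction

A finite location mixture describes a population made of several translated copies of one distribution. Given a density $f$ on $\mathbb R^d$, we observe an i.i.d. sample $X_1,\dots,X_n$ from
$$p_G(x)=\int f(x-\gamma)\,dG(\gamma),$$
where the mixing measure $G$ has $k_*$ atoms in a compact set $\Gamma$. For $k\ge k_*$, the maximum likelihood estimator (MLE) $\widehat G_n=\widehat G_n(k)$ is any measurable maximizer of the likelihood over probability measures on $\Gamma$ with at most $k$ atoms. For $k\ge n$ it is a nonparametric MLE (NPMLE).

**Related work.** Convergence rates for the mixing measure as a whole were developed in [2, 5, 12, 15]. Manole and Ho [9] used the Voronoi cells of a reference measure $G_0$ to distinguish fast components from slow ones. Le, Nguyen, Pham, Rinaldo and Ho [7] introduced the VPOT loss, which adds up partial transport costs over the cells, with exponents set by the local numbers of atoms. They bounded its expectation by $C\sqrt{\log n/n}$, where $C$ depends on $G_0$, $k$ and $\Gamma$. For fixed $k$ and $G$, the weak limit in [8] records that the $k-k_*$ spare atoms are shared among all locations.

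More is known for the NPMLE, which solves a convex problem. Its squared Hellinger risk is $k_*/n$ up to logarithms [14]. Zhang and Volgushev [16] removed the logarithms, with a constant depending on $k_*$ and $\Gamma$ in an unspecified way. The closest local result is [17], which gives nearly minimax Hellinger bounds on intervals for the NPMLE in univariate Gaussian and Poisson mixtures. Local features of infinite mixtures on a fixed compact set are studied in [13], where the rates are slower than any power of $n$. In super-resolution, stability is known to be governed by the number of sources per resolution cell [3, 11].

**Why many cells?** The form of the VPOT loss suggests that each cell is a separate estimation problem. With a fixed number $k_0$ of cells, rates cannot confirm or refute this, because any interaction is absorbed into the constant. When $k_0$ grows, the suggestion becomes a precise claim: the error in a cell should be what its own $n/k_0$ observations would allow. A bound on the sum cannot prove this, since it loses a factor $k_0$ on a single cell. The claim could fail for two reasons. Neighboring components overlap, so errors may propagate. Moreover, all cells draw on the same budget of $k$ atoms.

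**Contributions.** We address both mechanisms.

*1. A bound for each cell.* The risk of the MLE in every cell is at most $C\sqrt{\Lambda/(nk_0)}$, and the total risk is at most $C\sqrt{k_0/n}$. The constant does not depend on $k_0$, $k_*$, $k$ or the size of $\Gamma$. To our knowledge, this is the first such local bound for the non-convex $k$-atom MLE.

*2. The cost of a shared budget.* The factor $\sqrt\Lambda$ is sharp for the MLE and absent from the minimax rate. When few atoms are spare, the MLE merges two statistically distinguishable components, because the freed atom gains more likelihood by fitting noise in another cell.

*3. Propagation through the kernel.* The upper bound assumes that the Fourier transform of $f$ has no zeros. For a Gaussian averaged over a pixel, the error in locating an isolated atom is inflated by a power of $k_0$ for every estimator.

**Paper organization.** Section 2 gives the setting and Section 3 states the results. Section 4 proves the upper bound, and Section 5 concludes. The appendices contain the proofs of the lower bounds and of four lemmas.

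## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm or the cardinality, and $B(z,\rho)$ for a closed ball. Mixing measures are finitely supported and nonnegative, and $p_\lambda=f*\lambda$ is defined whatever the total mass of $\lambda$. We fix $d$, $f$, an integer $t\ge2$, and numbers $0<\Delta\le R$, $a\in(0,1/2]$ and $\eta\in(0,1)$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on these quantities and on any displayed subscripts.

### 2.1 Voronoi Cells and Partial Optimal Transport

**Assumption (A)** *(Regular cells).* The set $\Gamma$ is compact and connected, and $2\le k_0\le n^{1-\eta}$. The atoms $z_1,\dots,z_{k_0}$ of $G_0$ are at mutual distance at least $\Delta$, and
$$\bigcup_iB(z_i,\Delta/4)\subseteq\Gamma\subseteq\bigcup_iB(z_i,R).$$

The constant $\Delta$ may be arbitrarily small, so neighboring components may overlap heavily. Let $V_1,\dots,V_{k_0}$ be the Voronoi partition of $\Gamma$, with ties broken by index. Let $\mathcal N$ be the class of probability mixing measures $G$ such that, for each $i$:

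- $G$ has $t_i\le t$ atoms in $V_i$, all at distance at least $\Delta/4$ from $\Gamma\setminus V_i$;
- $a\le k_0G(V_i)\le1/a$.

Atoms anywhere in $B(z_i,\Delta/4)$ are allowed. Since true atoms avoid the cell boundaries, we do not need the extended cells of [7].

**Local loss.** As in [7], let
$$\mathsf{POT}_r^r(\lambda,\mu)=\inf W_r^r(\lambda_1,\mu_1)+|\lambda(\Gamma)-\mu(\Gamma)|,$$
where the infimum is over $\lambda_1\le\lambda$ and $\mu_1\le\mu$, both of mass $\min\{\lambda(\Gamma),\mu(\Gamma)\}$. If $G'$ has $s_i$ atoms in $V_i$, define
$$\mathsf D_i(G',G)=\mathsf{POT}_{r_i}^{r_i}(G'|_{V_i},G|_{V_i}),\qquad r_i=\max\{1,\min\{s_i+t_i-1,\,2t_i\}\}.$$
This is the stronger form of the VPOT summand used in the proofs of [7], further strengthened by capping the exponent at $2t_i$. We also use a loss that does not involve $s_i$:
$$\mathsf M_i(G',G)=\max_{|\beta|\le2t}\Big|\int_{V_i}(\gamma-z_i)^\beta\,d(G'-G)\Big|.$$
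Both losses scale linearly when the two measures are multiplied by a common factor.

### 2.2 Conditions on the Kernel

**Assumption (B)** *(Regular tails).* The density $f$ is a positive Schwartz function. For every multi-index $\beta$, every $\rho>0$ and every $\kappa\in(0,1)$,
$$\sup_{|y|\le\rho}|D^\beta f(x+y)|\le C_{\beta,\rho,\kappa}\,f(x)^{1-\kappa}.\tag{1}$$
In addition, $f(x+y)\ge cf(x)^bf(y)^b$ for some $b\ge1$ and all $x,y$.

**Assumption (C)** *(No lost frequency).* The Fourier transform $\mathcal Ff$ has no zero in $\mathbb R^d$.

Nondegenerate Gaussian densities satisfy both assumptions with $b=2$. Products of logistic densities satisfy them with $b=1$.

## 3 Uniform Bounds for a Single Cell

### 3.1 Uniform Upper Bound

Put $\sigma=k-k_*$ and $\Lambda=\log(\mathrm e+k_0/(\sigma+1))$.

**Theorem 1.** *Under Assumptions (A)–(C), for every $G\in\mathcal N$ and every $k\ge k_*$,*
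$$\max_i\mathbb E_G\,\mathsf D_i(\widehat G_n,G)\le C\sqrt{\frac{\Lambda}{nk_0}},\qquad \mathbb E_G\sum_i\mathsf D_i(\widehat G_n,G)\le C\sqrt{\frac{k_0}{n}}.$$
*The same bounds hold with $\mathsf M_i$ in place of $\mathsf D_i$.*

After rescaling a cell to have mass of order one, the first bound reads $\sqrt{\Lambda/N}$, where $N=n/k_0$ is the local sample size. Thus all other cells together cost at most a factor $C\sqrt\Lambda$.

### 3.2 Lower Bounds

Fix a cell $o$. A *pair configuration of variance $v$* is a measure $G$ that gives mass $1/k_0$ to each cell, has the single atom $z_i$ in each cell $i\ne o$, and has two atoms in $B(z_o,\Delta/4)$. Here $v=k_0\int_{V_o}|\gamma-\bar\gamma|^2dG$, where $\bar\gamma$ is the barycenter of the two atoms.

**Theorem 2.** *Suppose that Assumptions (A)–(C) hold.*

*(i) Every estimator $\check G_n$ satisfies*
$$\sup_G\mathbb E_G\,\mathsf D_o(\check G_n,G)\ge\frac c{\sqrt{nk_0}},\qquad \sup_G\mathbb E_G\sum_i\mathsf D_i(\check G_n,G)\ge c\sqrt{\frac{k_0}n},$$
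*where the suprema are over $G\in\mathcal N$ with one atom per cell.*

*(ii) There is a constant $c_*>0$, and for each $\varepsilon>0$ a constant $\Lambda_\varepsilon$, with the following property. Let $\Lambda\ge\Lambda_\varepsilon$, and let $G$ be a pair configuration of variance $v\le c_*\sqrt{\Lambda k_0/n}$. Then $\widehat G_n$ has exactly one atom in $V_o$ with probability at least $1-\varepsilon$.*

*(iii) Uniformly over integers $\sigma\ge0$,*
$$\sup_{G\in\mathcal N}\mathbb E_G\,\mathsf D_o\big(\widehat G_n(k_*+\sigma),G\big)\asymp\sqrt{\frac\Lambda{nk_0}}.$$

Lemma 1 below gives $\mathsf D_i\le C\mathsf M_i$, so (i) and (iii) also hold for $\mathsf M_i$. In particular, the logarithm is not caused by the random exponent $r_i$. The two theorems have the following consequences.

- For $k=k_*$, the MLE misses the minimax rate in a cell by exactly $\sqrt{\log k_0}$. The same loss remains with $k_0^{0.99}$ spare atoms.
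- For $k\ge(t+1)k_0$, and in particular for the NPMLE, the MLE is minimax rate-optimal in all cells simultaneously.
- The summed loss is minimax rate-optimal for every $k\ge k_*$, so it cannot detect this difference.
- The resolution threshold of the MLE is $v\asymp\sqrt{\Lambda k_0/n}$. Indeed, by Theorem 1, inequality (9) below and Markov's inequality, a pair receives fewer than two atoms with probability at most $Cv^{-1}\sqrt{\Lambda k_0/n}$.

Assumption (C) plays no role in [7], where $k_0$ is fixed. Here it cannot be dropped. Let $\phi$ be the standard Gaussian density and $Q=[-\frac12,\frac12]^d$.

**Theorem 3.** *Let $f=\phi*\mathbf 1_Q$, which satisfies Assumption (B). For an integer $J\ge1$, let $G_0$ be uniform on $\{-J,\dots,J\}^d$ and let $\Gamma=(2J+1)Q$. Consider all $G\in\mathcal N$ with one atom of mass $1/k_0$ per cell, and let $\gamma_G$ be the atom in the central cell. Every estimator $\check\gamma$ satisfies*
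$$\sup_G\mathbb E_G|\check\gamma-\gamma_G|\ge c\min\Big\{1,\ k_0^{1/(2d)}\sqrt{k_0/n}\Big\}.$$

Under Assumption (C), Theorem 1 locates this atom to within $C\sqrt{k_0/n}$. For the kernel of Theorem 3 and $d=1$, it cannot be estimated consistently once $k_0\ge\sqrt n$.

## 4 Proof of Theorem 1

The argument has three steps.

- **Step 1** replaces the MLE by the truth on a set of cells and averages over a nested family of such sets. This bounds the local error by the local noise plus the cost of the atoms that the replacement needs.
- **Step 2** obtains those atoms from cells that hold a surplus, and bounds the cost.
- **Step 3** takes expectations.

Local replacement is a standard way to obtain local energy bounds for minimizers; see, for example, [1]. Moving an atom between distant regions is used in optimal quantization [4].

**Normalization.** We may assume that $n$ exceeds a constant. Write $K=k_0$, $N=n/K\ge n^\eta$, $\mu=KG$, $\hat\mu=K\widehat G_n$, $p=p_\mu$ and $\hat p=p_{\hat\mu}$. Optimizing over the total mass shows that $\hat\mu$ maximizes
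$$L(\lambda)=\sum_{j=1}^n\log\frac{p_\lambda(X_j)}{p(X_j)}-N(\lambda(\Gamma)-K)$$
over all measures with at most $k$ atoms. Set $u_\lambda=p_\lambda/p-1$ and $\psi(u)=u-\log(1+u)\ge0$. Then
$$L(\lambda)=\sqrt N\int Z\,d(\lambda-\mu)-\sum_j\psi(u_\lambda(X_j)),\qquad Z(\gamma)=\frac1{\sqrt N}\Big(\sum_j\frac{f(X_j-\gamma)}{p(X_j)}-N\Big).\tag{2}$$

Let $m=2t+2d$, $B_i=B(z_i,R+1)$ and $\|g\|_i=\|g\|_{C^m(B_i)}$. For a signed measure $\nu$, let $|\nu|_i$ be the supremum of $\int_{V_i}g\,d\nu$ over smooth $g$ with $\|g\|_i\le1$. Define
$$\omega_{il}=(1+|z_i-z_l|)^{-2d-2},\qquad e_i(\lambda)=|\lambda-\mu|_i,$$
$$\bar e_l(\lambda)=\sum_i\omega_{il}e_i(\lambda),\qquad \Xi_l(g)=\sum_i\omega_{il}^{1/2}\|g\|_i^2.$$
We abbreviate $e_i=e_i(\hat\mu)$, $\bar e_i=\bar e_i(\hat\mu)$ and $\Xi_i=\Xi_i(Z)$. Note that $e_i\le\bar e_i$. Since the $z_i$ are separated,
$$\sum_l\omega_{il}^{1/2}\le C,\qquad\sum_l\omega_{il}\omega_{lj}\le C\omega_{ij}.\tag{3}$$

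**Auxiliary estimates.** The next four lemmas are proved in Appendix C.

**Lemma 1.** *Let $\lambda$ have $s_i$ atoms in $V_i$, and write $\mathsf M=\mathsf M_i(\lambda,\mu)$.*

*(a) For smooth $g$, $\big|\int_{V_i}g\,d(\lambda-\mu)\big|\le C\|g\|_{C^{r_i}(B(z_i,R))}\mathsf M$. In particular, $e_i(\lambda)\asymp\mathsf M$.*

*(b) $\mathsf D_i(\lambda,\mu)\le C\mathsf M$.*

*(c) If $1\le q\le s_i-t_i$, there is a measure $\lambda'$ on $V_i$ with at most $s_i-q$ atoms and mass $\lambda(V_i)$ or $\mu(V_i)$, such that $|\lambda'-\lambda|_i\le C(q/s_i)\,e_i(\lambda)$.*

**Lemma 2.** *Let $Th(\gamma)=\int h(x)f(x-\gamma)\,dx$ and $\epsilon>0$.*

*(a) For every bounded subset $\mathcal T$ of Schwartz space there is $A<\infty$ such that each $g\in\mathcal T$ admits a function $h$ with $|h|\le A\mathbf 1_{B(0,A)}$ and*
$$|D^\beta(Th-g)(\gamma)|\le\epsilon(1+|\gamma|)^{-2d-2}\qquad(|\beta|\le m,\ \gamma\in\mathbb R^d).$$

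*(b) There is a constant $R_\epsilon$ such that, for every measure $\lambda$ and every $l$,*
$$e_l(\lambda)\le R_\epsilon\sup_{B(z_l,R_\epsilon)}|p_\lambda-p|+\epsilon\,\bar e_l(\lambda).$$

Let $\mathcal X_l$ be the set of observations whose latent atom lies in $V_l$. Put $f_l=f(\cdot-z_l)$, $q_0=\lceil10/\eta\rceil$, $\theta=1/(4q_0)$ and $H_l=f_l^{-\theta}$. Let $\Omega$ be the event that, for all $l$:

- **(E1)** $\sum_{X\in\mathcal X_l}H_l(X)\le CN$;
- **(E2)** every ball of radius $\rho$ centered in $B(z_l,R')$ contains at least $cN$ points of $\mathcal X_l$.

The constants $\rho\le1$ and $R'$ are chosen in Step 1. Their choice uses only (3), Lemma 2 and the decay of $f$.

**Lemma 3.** *(a) For every $\kappa>0$, $(f_if_l)^\kappa\le C_\kappa\omega_{il}$. If $\lambda(B(z_i,M))\ge1/M$ for all $i$, then for all $x,i,l$,*
$$\|f(x-\cdot)\|_{C^{m+d}(B_i)}\le C_{M,\kappa}\,\omega_{il}\,f_l(x)^{-\kappa}\,p_\lambda(x).$$

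*(b) For suitable constants in (E1) and (E2), $\mathbb P(\Omega^c)\le Cn^{-4}$.*

*(c) For all $i$ and $y\ge0$, $\mathbb E(\Xi_i-y)_+\le C\mathrm e^{-cy}+C/n$.*

**Lemma 4.** *On $\Omega$, we have $\max_i\hat\mu(V_i)\le C$, and every $z_l$ is within distance $C$ of some $z_j$ with $\hat\mu(V_j)\ge c$.*

We work on $\Omega$ until Step 3. Call $\lambda$ *admissible* if, for all $i$,
$$\min\{\hat\mu(V_i),\mu(V_i)\}\le\lambda(V_i)\le\hat\mu(V_i)+\mu(V_i).$$
By Lemma 4, Lemma 3(a) applies to all admissible measures with one constant $M$. Taking $\kappa=\theta/3$ gives, for admissible $\lambda,\lambda'$ and every $l$,
$$\frac p{p_\lambda}\le CH_l^{1/3},\qquad|u_\lambda-u_{\lambda'}|\le CH_l^{1/3}\sum_i\omega_{il}|\lambda-\lambda'|_i.$$
Since $\psi'(u)=u/(1+u)$ is monotone and $u_\mu=0$, it follows that
$$|\psi(u_\lambda)-\psi(u_{\lambda'})|\le CH_l\,\big(\bar e_l(\lambda)+\bar e_l(\lambda')\big)\sum_i\omega_{il}|\lambda-\lambda'|_i.\tag{4}$$
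Sum this over $\mathcal X_l$ and then over $l$. By (E1), (2) and (3),
$$\Big|L(\lambda')-L(\lambda)-\sqrt N\int Z\,d(\lambda'-\lambda)\Big|\le CN\sum_i|\lambda-\lambda'|_i\big(\bar e_i(\lambda)+\bar e_i(\lambda')\big).\tag{5}$$

**Step 1: Local replacement.** For a set $A$ of cells, let $\hat\mu^A$ equal $\mu$ on the cells of $A$ and $\hat\mu$ elsewhere. This measure is admissible, but it may have more than $k$ atoms.

**Proposition 1.** *Let $I$ be a nonempty set of cells and $\pi\ge0$. Suppose that $L(\hat\mu^A)\le L(\hat\mu)+\pi|A|$ for all $A\supseteq I$. Let $g$ be smooth with $\int_{V_i}g\,d(\hat\mu-\mu)=0$ for all $i$. Then, on $\Omega$,*
$$N\sum_{j\in I}\bar e_j^{\,2}\le C\sum_{j\in I}\big(\Xi_j(Z-g)+\pi\big).$$

We take $g=0$ in this section. General $g$ is needed in Appendix A.

*Proof.* For $\alpha\in(0,1]$, set
$$w_i=\max_{j\in I}(1+\alpha|z_i-z_j|)^{-d-1},\qquad\mathcal E=\sum_iw_ie_i^2.$$
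We have $w_l/w_i\le(1+\alpha|z_i-z_l|)^{d+1}\le1+\alpha\omega_{il}^{-1/2}$. Hence $|w_i-w_l|\le\alpha\omega_{il}^{-1/2}\min\{w_i,w_l\}$. By (3) and Cauchy–Schwarz,
$$\sum_lw_l\bar e_l^{\,2}\le C_1\mathcal E,\qquad\sum_{i,l}\omega_{il}|w_i-w_l|\,e_i\bar e_l\le C\alpha\mathcal E,\tag{6}$$
with constants independent of $\alpha$ and $I$.

*Curvature.* Fix $\epsilon$ with $16\epsilon^2C_1\le1$, and take $R'=R_\epsilon$ from Lemma 2(b). On $B(z_l,R'+1)$ we have $|\nabla(\hat p-p)|\le C\bar e_l$, because $f$ is Schwartz. So, for a small constant $\rho$, there is a ball of radius $\rho$ centered in $B(z_l,R')$ on which
$$R'|\hat p-p|\ge e_l-2\epsilon\bar e_l.$$
On that ball $p\asymp1$ and $\hat p\le C$, so $\psi(u_{\hat\mu})\ge c(\hat p-p)^2$. Using (E2), the inequality $(x-y)_+^2\ge x^2/2-y^2$ for $x,y\ge0$, and (6), we obtain
$$\sum_lw_l\sum_{X\in\mathcal X_l}\psi(u_{\hat\mu}(X))\ge cN\sum_lw_l\Big(\frac{e_l^2}2-4\epsilon^2\bar e_l^{\,2}\Big)\ge\frac c4N\mathcal E.\tag{7}$$

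*Averaging.* Let $A_y=\{i:w_i>y\}$ for $0<y<1$. Each $A_y$ contains $I$. If $l\in A_y$, apply (4) to $\hat\mu^{A_y}$ and $\mu$. If $l\notin A_y$, apply it to $\hat\mu^{A_y}$ and $\hat\mu$. In either case, only the cells $i$ that $A_y$ separates from $l$ contribute. For given $i$ and $l$, this happens on a set of $y$ of length $|w_i-w_l|$. Therefore
$$\int_0^1\big[\psi(u_{\hat\mu})-\psi(u_{\hat\mu^{A_y}})\big]dy\ge w_l\psi(u_{\hat\mu})-CH_l\bar e_l\sum_i\omega_{il}|w_i-w_l|e_i.$$
Sum over $\mathcal X_l$ and over $l$. By (2), (E1), (6) and (7),
$$\int_0^1\big[L(\hat\mu^{A_y})-L(\hat\mu)\big]dy\ge(c-C\alpha)N\mathcal E-\sqrt N\sum_iw_i\|Z-g\|_i\,e_i.$$
The left side is at most $\pi\sum_iw_i$. Fix $\alpha$ so that $C\alpha\le c/2$. Young's inequality gives
$$N\mathcal E\le C\sum_iw_i\big(\|Z-g\|_i^2+\pi\big).$$
Finally, $w_i\le\alpha^{-d-1}\sum_{j\in I}\omega_{ij}^{1/2}$, and $w_j=1$ on $I$. The claim follows from (3) and (6). ∎

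**Step 2: The cost of an atom.** Define
$$\Pi=\inf_{y\ge0}\Big\{y+\frac1{\sigma+1}\sum_j(\Xi_j-y)_+\Big\}.$$

**Proposition 2.** *On $\Omega$, every set $A$ of cells satisfies $L(\hat\mu^A)\le L(\hat\mu)+C\Pi|A|$.*

*Proof.* Let $s_j$ be the number of atoms of $\hat\mu$ in $V_j$. Put $O=\{j:s_j>t_j\}$ and $S=\sum_{j\in O}(s_j-t_j)$. Every $\hat\mu^A$ has at most $k_*+S$ atoms. If $S\le\sigma$, the claim follows from the optimality of $\hat\mu$. So assume $S\ge\sigma+1$.

If $A'\supseteq O$, then $\hat\mu^{A'}$ has at most $k_*$ atoms. Proposition 1 thus applies with $I=O$ and $\pi=0$. Write $\kappa_j=\Xi_j+N\bar e_j^{\,2}$. Since $|O|\le S$, we get
$$\frac1S\sum_{j\in O}\kappa_j\le\frac CS\sum_{j\in O}\Xi_j\le C\Pi.$$
Give each $j\in O$ a supply of $s_j-t_j$ tokens, each of price $\kappa_j/s_j$. The average price of the $S$ tokens is at most $C\Pi$. Select the $\min\{S,t|A|\}$ cheapest ones, and let $q_j$ be the number selected from cell $j$. Then
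$$\sum_{j\in O}q_j\kappa_j/s_j\le C\Pi|A|.$$

Form $\lambda$ from $\hat\mu^A$ by applying Lemma 1(c), with $q=q_j$, in each cell $j\notin A$ with $q_j\ge1$. This measure is admissible, and $e_i(\lambda)\le Ce_i$ for all $i$.

We check that $\lambda$ has at most $k$ atoms. If all tokens were selected, each cell $j$ has at most $t_j$ atoms. Otherwise $\sum_jq_j=t|A|$. A cell outside $A$ then has at most $s_j-q_j$ atoms, and a cell in $A$ has $t_j\le s_j-q_j+t$ atoms. The total is at most $\sum_js_j\le k$.

Hence $L(\lambda)\le L(\hat\mu)$. By (5),
$$L(\hat\mu^A)-L(\lambda)\le C\sum_{j\in O}\frac{q_j}{s_j}e_j\big(\sqrt N\|Z\|_j+N\bar e_j\big)\le C\sum_{j\in O}\frac{q_j\kappa_j}{s_j}\le C\Pi|A|.\qquad∎$$

**Step 3: Expectations.** Propositions 1 and 2, with $I=\{i\}$, give
$$Ne_i^2\le C(\Xi_i+\Pi)\qquad\text{on }\Omega,\text{ for every }i.\tag{8}$$
By Lemma 3(c), $\mathbb E\,\Xi_i\le C$. Taking $y$ to be a large multiple of $\Lambda$ gives
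$$\mathbb E\,\Pi\le y+\frac{CK}{\sigma+1}\big(\mathrm e^{-cy}+n^{-1}\big)\le C\Lambda.$$
Thus $\mathbb E[e_i\mathbf 1_\Omega]\le C\sqrt{\Lambda/N}$.

Next let $I$ be the set of all cells. Since $L(\mu)\le L(\hat\mu)$, Proposition 1 applies with $\pi=0$. With Cauchy–Schwarz, it gives $\mathbb E[K^{-1}\sum_ie_i\mathbf 1_\Omega]\le C/\sqrt N$.

By Lemma 1, both $\mathsf D_i(\widehat G_n,G)$ and $\mathsf M_i(\widehat G_n,G)$ are at most $Ce_i/K$. Their sums over $i$ are always bounded by a constant, so $\Omega^c$ contributes $O(n^{-4})$. This proves Theorem 1. ∎

## 5 Conclusion

For kernels satisfying Assumptions (B) and (C), overlap between cells costs only a constant factor, however many cells there are. The remaining interaction comes from the constraint on the number of atoms. It costs exactly $\sqrt\Lambda$ in the worst case, and sufficient over-specification removes it.

Our results concern global maximizers, cells of comparable mass and rapidly decaying kernels. They do not cover the Student kernels allowed in [7]. Theorem 3 shows that Fourier zeros can destroy locality, but we have not determined which zero sets do so.

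## Appendix A: Proof of Theorem 2

**Part (i).** Form $\lfloor K/2\rfloor$ disjoint pairs of cells, one of which contains $o$. Place the atoms at the $z_i$. In each pair assign the masses $(1+\tau)/K$ and $(1-\tau)/K$ in either order, where $\tau=c/\sqrt N$. An unpaired cell receives mass $1/K$.

By data processing, two sample laws that differ in one pair have Kullback–Leibler divergence at most $Cn\tau^2/K$. This is at most $1/2$ for small $c$. Also $\mathsf D_i\ge|\check G_n(V_i)-G(V_i)|$. By Assouad's argument, the risk in each paired cell, averaged over all assignments, is at least $c\tau/K$. Both bounds follow.

**Part (ii).** Throughout, $o(1)$ refers to $\Lambda\to\infty$ and is uniform in everything else. Since $\Lambda\le\log(\mathrm e+K)$, this limit forces $K,n\to\infty$ and $\Lambda/N\to0$.

*Step 1: Every cell is occupied.* By (8) and Lemma 3(c), $\mathbb E[\mathbf 1_\Omega\max_ie_i^2]\le C\log n/N$. Considering the local moments of orders zero and one, we find that the following hold with probability $1-o(1)$:

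- $\Omega$ occurs and $s_i\ge1$ for all $i$;
- if $i\ne o$ and $s_i=1$, the fitted atom of $V_i$ lies in $B(z_i,\Delta/8)$.

*Step 2: Many cells contain a spurious signal.* We use a second-moment argument of the kind familiar from sparse detection [6]. Fix a vector $\upsilon$ of length $\Delta/4$, and a smooth $g$ supported in $B(\upsilon,\Delta/16)$ with $g(\upsilon)=1$. For $j\ne o$, the function $g_j=g(\cdot-z_j)$ vanishes on $B(z_j,\Delta/8)$ and on all other cells.

Let $\epsilon\in(0,1)$ be a constant to be chosen. Lemma 2(a) provides $h_j$, bounded by $C_\epsilon$ and supported in $B(z_j,C_\epsilon)$, such that
$$\|Th_j-g_j\|_i\le C\epsilon\,\omega_{ij}\quad\text{for all }i.$$
Then $\int h_jp=\int Th_j\,d\mu=O(\epsilon)$. After subtracting an $O(\epsilon)$ multiple of $\mathbf 1_{B(z_j,1)}$, we may assume $\int h_jp=0$, with the same bounds.

Put $\xi=c_1\sqrt\Lambda$ and
$$W_j=\prod_{\ell=1}^n\big(1+\xi N^{-1/2}h_j(X_\ell)\big).$$
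For large $\Lambda$, each factor lies in $[1/2,2]$, and $W_j$ is the likelihood ratio of an i.i.d. law $\mathbb Q_j$. Choose $c_1=c_1(\epsilon)$ so small that
$$\mathbb E\,W_jW_{j'}=\Big(1+\frac{\xi^2}n\int h_jh_{j'}p\Big)^n\le\mathrm e^{\Lambda/4}.$$
This expectation equals $1$ when $|z_j-z_{j'}|>2C_\epsilon$. So the average of the $W_j$ has mean one and variance at most $C_\epsilon\mathrm e^{\Lambda/4}/K=o(1)$.

Call $j$ *good* if $\Xi_j(Z-\xi Th_j)\le\epsilon^2\xi^2$ and $W_j\le\mathrm e^{\Lambda/2}$. Under $\mathbb Q_j$, the process $Z$ has mean $\xi Th_j$, and each observation has density at most $2p/K$. The Sobolev and variance bounds in the proof of Lemma 3(c) therefore give $\mathbb E_{\mathbb Q_j}\Xi_j(Z-\xi Th_j)\le C$. By Markov's inequality,
$$\mathbb E[W_j\mathbf 1_{j\text{ not good}}]=\mathbb Q_j(j\text{ not good})\le\frac C{\epsilon^2\xi^2}+\mathrm e^{-\Lambda/4}=o(1).$$
It follows that $\sum_{j\text{ good}}W_j\ge K/2$ with probability $1-o(1)$. For large $\Lambda$, the number of good cells is then at least
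$$\tfrac12K\mathrm e^{-\Lambda/2}=\tfrac12(\sigma+1)(\mathrm e^\Lambda-\mathrm e)\,\mathrm e^{-\Lambda/2}>\sigma.$$
Every good cell satisfies $\Xi_j(Z-\xi g_j)\le C\epsilon^2\xi^2$. In particular, $Z(z_j+\upsilon)\ge(1-C\epsilon)\xi$.

*Step 3: Moving an atom.* Work on the events of Steps 1 and 2, and suppose that $s_o\ge2$. Then $s_i\ge t_i$ for every $i$, so at most $\sigma$ cells have $s_i>t_i$. Hence some good cell $j\ne o$ has $s_j=1$, and $g_j$ vanishes at all true and fitted atoms.

No $\hat\mu^A$ has more atoms than $\hat\mu$, so Proposition 1 applies with $\pi=0$. Use it once with $I=\{o\}$ and the zero function, and once with $I=\{j\}$ and the function $\xi g_j$. This gives
$$N\bar e_o^{\,2}\le C\Xi_o,\qquad N\bar e_j^{\,2}\le C\epsilon^2\xi^2.$$

Form $\lambda$ from $\hat\mu$ by replacing its restriction to $V_o$ with $\delta_{\bar\gamma}$, and adding mass $\tau=\epsilon\xi/\sqrt N$ at $z_j+\upsilon$. This measure is admissible and has at most $k$ atoms. Taylor's formula gives $D:=|\lambda-\hat\mu|_o\le e_o+Cv$. By (5),
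$$\begin{aligned}L(\lambda)-L(\hat\mu)&\ge\sqrt N\tau Z(z_j+\upsilon)-\sqrt N\|Z\|_oD-CN(\tau\bar e_j+D\bar e_o+\tau^2+D^2)\\&\ge\epsilon\xi^2(1-C_2\epsilon)-C_2(\Xi_o+Nv^2),\end{aligned}$$
where $C_2\ge1$ does not depend on $\epsilon$.

Take $\epsilon=1/(2C_2)$, which fixes $c_1$. Then choose $c_*$ with $C_2c_*^2\le\epsilon c_1^2/4$. The last line is at least $\epsilon c_1^2\Lambda/4-C_2\Xi_o$. Since $\mathbb E\,\Xi_o\le C$, this is positive with probability $1-o(1)$, contradicting the optimality of $\hat\mu$. Hence $s_o=1$ with probability $1-o(1)$.

**Part (iii).** For a pair configuration,
$$s_o\le1\quad\Longrightarrow\quad K\,\mathsf D_o(\widehat G_n,G)\ge cv.\tag{9}$$
If $s_o=0$, the loss on the right equals $1$. If $s_o=1$, then $r_o=2$. Sending all of $\mu|_{V_o}$ to one point costs at least $v$. Discarding mass $y$ saves at most $4R^2y$ and incurs the penalty $y$. This proves (9).

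For large $\Lambda$, apply (ii) and (9) with $v=c_*\sqrt{\Lambda/N}$. For bounded $\Lambda$, apply (i) to $\widehat G_n(k_0+\sigma)$. The upper bound is Theorem 1. ∎

## Appendix B: Proof of Theorem 3

For every $\epsilon\in(0,1)$, we have $|D^\beta f(x)|\le C_{\beta,\epsilon}\mathrm e^{-(1-\epsilon)|x|^2/2}$ and $f(x)\ge c_\epsilon\mathrm e^{-(1+\epsilon)|x|^2/2}$. These bounds imply Assumption (B).

Let $\upsilon$ be the first coordinate vector and $0<\tau\le1/4$. Obtain $G_1$ from $G_0$ by moving the atom $j\upsilon$ by $\tau(1-|j|/J)\upsilon$, for each $|j|\le J$. The central atom moves by $\tau$.

The unit cubes centered at the atoms of $G_0$ tile $\Gamma$. After the move, the two end cubes of the row are unchanged. Consecutive cubes in the row overlap, or leave a gap, in a slab of volume $\tau/J$. Convolving with $\phi$ gives
$$K|p_{G_1}-p_{G_0}|(x)\le\frac{C\tau}J\sum_{|j|\le J}\mathrm e^{-|x-j\upsilon|^2/3},\qquad Kp_{G_0}(x)\ge c\sum_{|j|\le J}\mathrm e^{-3|x-j\upsilon|^2/5}.$$
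Use $(\sum x_j)^2/\sum y_j\le\sum x_j^2/y_j$ and $2/3>3/5$. Integration yields
$$n\chi^2(p_{G_1},p_{G_0})\le CN\tau^2/J.$$
For $\tau=c\min\{1,\sqrt{J/N}\}$, the two sample laws are within $1/2$ in total variation. Le Cam's two-point inequality and $J\asymp k_0^{1/d}$ finish the proof. ∎

## Appendix C: Auxiliary Results

### C.1 Proof of Lemma 1

The use of positivity in part (a) follows the moment comparisons of [15, 16].

(a) We use Kergin interpolation in Micchelli's form [10]. Let $g$ be smooth, and let $y_0,\dots,y_r$ be nodes in $B(z_i,R)$, with repetitions allowed. The interpolating polynomial is
$$P(\gamma)=\sum_{j=0}^r\int_{[y_0,\dots,y_j]}D^jg\,(\gamma-y_0,\dots,\gamma-y_{j-1}),$$
and its remainder is
$$(g-P)(\gamma)=\int_{[y_0,\dots,y_r,\gamma]}D^{r+1}g\,(\gamma-y_0,\dots,\gamma-y_r).$$
Here $\int_{[y_0,\dots,y_j]}$ integrates over the convex combinations of the nodes, parametrized by the standard simplex of volume $1/j!$. Thus $P$ has degree at most $r$ and agrees with $g$ at the nodes. Its coefficients in powers of $\gamma-z_i$ are at most $C_r\|g\|_{C^r}$.

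If $s_i+t_i-1\le2t_i$, take as nodes all atoms of $\lambda$ and $\mu$ in $V_i$. The integral of $g$ against $\lambda-\mu$ equals that of $P$, and the claim follows.

Otherwise, take each true atom $y\in V_i$ twice. Then $|g-P|\le C\|g\|_{C^{2t_i}}U$, where $U(\gamma)=\prod_y|\gamma-y|^2$. Since $U$ vanishes at the true atoms,
$$\int_{V_i}U\,d\lambda=\int_{V_i}U\,d(\lambda-\mu)\le C\mathsf M.$$
This proves the claim in the second case.

(b) Restrict both measures to $V_i$. Write $r=r_i$, and let $Y$ be the set of nodes used in (a). Then $|Y|\le2t+1$ and $\int\operatorname{dist}(\gamma,Y)^rd\lambda\le C\mathsf M$.

Remove mass at most $\mathsf M$ from the heavier measure to get $\lambda_1\le\lambda$ and $\mu_1\le\mu$ of equal mass. Let $\tilde\lambda$ be the image of $\lambda_1$ under a nearest-point map to $Y$. Then $W_r^r(\lambda_1,\tilde\lambda)\le C\mathsf M$.

Take a minimum spanning tree of $Y$. Deleting an edge of length $\ell$ splits $Y$ into sets $Y',Y''$ at distance $\ell$. Apply (a) to a function with values in $[0,1]$ and $C^r$ norm at most $C\ell^{-r}$, equal to $1$ within $\ell/4$ of $Y'$ and to $0$ within $\ell/4$ of $Y''$. The $\lambda$-mass farther than $\ell/4$ from $Y$ is at most $C\mathsf M\ell^{-r}$. Since $\ell\le2R$, we obtain
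$$\ell^r\,|(\tilde\lambda-\mu_1)(Y')|\le C\mathsf M.$$
The sum of the left side over all edges is the optimal transport cost for the tree metric with edge lengths $\ell^r$. That metric dominates $c|y-y'|^r$, because $|Y|$ is bounded. Thus $W_r^r(\tilde\lambda,\mu_1)\le C\mathsf M$, and the triangle inequality gives (b).

(c) If $q\ge s_i/2$, or if $s_i$ is below a suitable constant, take $\lambda'=\mu|_{V_i}$.

Otherwise, let $\mathcal S$ be the span of the polynomials of degree at most $2t$ and the trigonometric polynomials of period $2R+2$ and degree at most $D$ in each variable. Choose $D\asymp s_i^{1/d}$ so that $\dim\mathcal S\le s_i/2$. By Carathéodory's theorem for cones, some measure $\lambda'$ on $V_i$ with at most $s_i/2\le s_i-q$ atoms has the same integrals on $\mathcal S$ as $\lambda|_{V_i}$. In particular, it has the same mass and the same value of $\mathsf M$.

Let $\|g\|_i\le1$. Multiply $g$ by a cutoff equal to one on $B(z_i,R)$ and supported inside $B_i$. The Fourier coefficients of the product decay with power $m=2t+2d$. Truncating the series gives $g_0\in\mathcal S$ with
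$$\|g-g_0\|_{C^{2t}(B(z_i,R))}\le CD^{-d}\le C/s_i.$$
Applying (a) to $g-g_0$, for both $\lambda$ and $\lambda'$, yields $|\lambda'-\lambda|_i\le Ce_i(\lambda)/s_i$. ∎

### C.2 Proof of Lemma 2

(a) Let $\chi$ be an even, compactly supported smooth function equal to one near the origin. By Assumption (C), the formula
$$\mathcal Fh_0=\chi(\cdot/A_0)\,\mathcal Fg\big/\overline{\mathcal Ff}$$
defines a real Schwartz function. As $A_0\to\infty$, we have $Th_0\to g$ in Schwartz space, uniformly over $\mathcal T$.

Fix a large $A_0$. The functions $h_0$ then form a bounded subset of Schwartz space. Replacing $h_0$ by $h=h_0\mathbf 1_{B(0,A)}$ changes $(1+|\gamma|)^{2d+2}D^\beta Th_0(\gamma)$ by at most
$$C\int_{|x|>A}|h_0(x)|(1+|x|)^{2d+2}dx.$$
This tends to zero uniformly as $A\to\infty$.

(b) Let $Y$ be the set of true atoms in $V_l$, and put $\nu=\lambda-\mu$. Let $E$ be the set of points of $V_l$ farther than $\Delta/16$ from $Y$. By mollifying indicators, choose smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ as follows:

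- $\chi_1=1$ within $\Delta/16$ of $Y$, and $\chi_1=0$ beyond distance $\Delta/8$ from $Y$;
- $\chi_2=1$ on $E$, and $\chi_2=0$ beyond distance $\Delta/32$ from $E$.

Then $\chi_1$ vanishes on all other cells, and $\chi_2$ vanishes at every true atom. For each monomial $P$ in $\gamma-z_l$ of degree at most $2t$,
$$\Big|\int_{V_l}P\,d\nu\Big|\le\Big|\int\chi_1P\,d\nu\Big|+C\lambda(E)\le\Big|\int\chi_1P\,d\nu\Big|+C\int\chi_2\,d\nu.$$
After translation by $z_l$, the functions $\chi_1P$ and $\chi_2$ lie in one fixed bounded subset of Schwartz space. For each such function $g$, part (a) and the identity $\int Th\,d\nu=\int h\,(p_\lambda-p)$ give
$$\Big|\int g\,d\nu\Big|\le C_\epsilon\sup_{B(z_l,C_\epsilon)}|p_\lambda-p|+C\epsilon\,\bar e_l(\lambda).$$
Apply Lemma 1(a) and rescale $\epsilon$. ∎

### C.3 Proof of Lemma 3

(a) The first claim follows from rapid decay and $(1+|x-z_i|)(1+|x-z_l|)\ge1+|z_i-z_l|$.

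For small $\epsilon>0$, condition (1) bounds the norm by $Cf_i^{1-\epsilon}$. It also gives $p_\lambda\ge cf_j^{1+\epsilon}$ for every $j$, with constants depending on $M$ and $\epsilon$. A geometric mean of the cases $j=i$ and $j=l$ gives $p_\lambda\ge cf_i^{1-2\epsilon}f_l^{3\epsilon}$. The ratio of the norm to $p_\lambda$ is therefore at most
$$C(f_if_l)^\epsilon f_l^{-4\epsilon}\le C\omega_{il}f_l^{-4\epsilon}.$$
Take $4\epsilon\le\kappa$.

(b) On the event $X_1\in\mathcal X_l$, the observation $X_1$ has sub-density at most $Cf_l^{1/2}/K$. Hence $\mathbf 1_{X_1\in\mathcal X_l}H_l(X_1)$ has $q$-th moment at most $C/K$ for $1\le q\le q_0$. By Rosenthal's and Markov's inequalities, (E1) fails for a given $l$ with probability at most $CN^{-q_0/2}\le Cn^{-5}$.

For (E2), it suffices to check a bounded number of balls of radius $\rho/2$ per cell. Each count is binomial with mean at least $cN$. Chernoff's bound and a union bound over cells finish the proof.

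(c) Let $\gamma\in B_i$, $|\beta|\le m+d$ and $\zeta=D^\beta_\gamma f(X_1-\gamma)/p(X_1)$. Split according to the latent cell, and apply (a) with $\kappa=1/(4q)$. This gives $\mathbb E|\zeta|^q\le C_q/K$ for every $q\ge1$. The variable $Y=D^\beta Z(\gamma)$ is $N^{-1/2}$ times a centered sum of $n$ copies of $\zeta$, so $\mathbb EY^2\le C$.

Truncate $\zeta$ at $N^{1/4}$, and write $Y=Y'+Y''$ for the two centered parts. For large $q$,
$$\mathbb EY''^2\le C_qN^{-(q-2)/4}\le C/n.$$
Bernstein's inequality gives $\mathbb P(|Y'|>x)\le2\exp(-c\min\{x^2,xN^{1/4}\})$. Integrating, we get $\mathbb E(Y^2-y)_+\le C\mathrm e^{-cy}+C/n$.

By Sobolev's inequality,
$$\|Z\|_i^2\le C\sum_{|\beta|\le m+d}\int_{B_i}|D^\beta Z|^2.$$
Together with (3), this bounds $\Xi_l$ by a constant times an average of variables $Y^2$ under a deterministic probability measure. Jensen's inequality completes the proof. ∎

### C.4 Proof of Lemma 4

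*Step 1: Freeing one atom.* We construct $\mu^-$ with at most $k-1$ atoms and $L(\mu^-)\ge L(\hat\mu)-CN$, by moving at most one atom of $\hat\mu$ a distance at most $48R$. If $\hat\mu$ has fewer than $k$ atoms, take $\mu^-=\hat\mu$.

Otherwise, $\hat\mu=\sum_\iota m_\iota\delta_{\gamma_\iota}$ has at least $K$ atoms. Put
$$f_{\iota j}=f(X_j-\gamma_\iota),\qquad\tau_{\iota j}=\frac{m_\iota f_{\iota j}}{\hat p(X_j)},\qquad F_\iota=\sum_j\tau_{\iota j}\Big(1+\log\frac{\|f\|_\infty}{f_{\iota j}}\Big)\ge0.$$
Jensen's inequality and $\log x\le x$ give
$$\frac12\sum_\iota\tau_{\iota j}\log\frac1{f_{\iota j}}\le\sum_\iota m_\iota f_{\iota j}^{1/2}-\log\hat p(X_j).$$
For $\gamma\in V_i$, condition (1) and Lemma 3(a) give $f(x-\gamma)^{1/2}\le C\omega_{il}H_l(x)$. Also $-\log p\le CH_l$. By (E1) and the optimality of $\hat\mu$,
$$\sum_jf_{\iota j}^{1/2}\le CN,\qquad-\sum_j\log\hat p(X_j)\le-\sum_j\log p(X_j)\le Cn.$$
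Hence $\sum_\iota F_\iota\le Cn$, and more than $K/2$ atoms satisfy $F_\iota\le2CN$.

Let $Y$ be a maximal $24R$-separated subset of $\Gamma$. If $|Y|\ge2$, connectedness gives points of $\Gamma$ at distances $0,3R,6R,9R$ from each $y\in Y$. So $B(y,10R)$ contains four distinct reference atoms. These balls are disjoint, whence $|Y|\le\max\{1,K/4\}\le K/2$.

Two of the atoms with $F_\iota\le2CN$ are therefore within $48R$ of each other. Move one of them, $\gamma_\iota$, onto the other, $\gamma_{\iota'}$. By Jensen's inequality and (1), the change in $L$ is at least
$$\sum_j\tau_{\iota j}\log\frac{f_{\iota'j}}{f_{\iota j}}\ge-CF_\iota\ge-CN.$$

*Step 2: Fitted mass near every cell.* Since $L(\mu^-+\delta_{z_l})\le L(\hat\mu)$, we have
$$\sum_j\log\Big(1+\frac{f_l(X_j)}{p_{\mu^-}(X_j)}\Big)\le CN.$$
By (E2), $p_{\mu^-}(x)\ge c$ at some $x\in B(z_l,1)$. Condition (1) then gives $\int f(z_l-\gamma)^{1/2}d\hat\mu\ge c$.

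Let $M_0=\max_i\hat\mu(V_i)\ge1$. By rapid decay, $\int f(z_l-\gamma)^{1/4}d\hat\mu\le CM_0$. For a small constant $c'$, the region where $f(z_l-\gamma)<c'M_0^{-4}$ therefore contributes at most $c/2$ to $\int f(z_l-\gamma)^{1/2}d\hat\mu$. Since $f$ is bounded,
$$\hat\mu\{\gamma:f(z_l-\gamma)\ge c'M_0^{-4}\}\ge c.\tag{10}$$
The last part of Assumption (B) now yields $\hat p\ge cM_0^{-4b}f_l^{\,b}$ for every $l$.

*Step 3: Bounding $M_0$.* Let cell $i$ attain $M_0$, and put $\hat p_i=f*(\hat\mu|_{V_i})$. Then $\hat p_i\le CM_0f_i^{1/2}$. Take $\kappa=\theta/(1+4b)$. By Step 2 and Lemma 3(a),
$$\frac{\hat p_i}{\hat p}\le\Big(\frac{\hat p_i}{\hat p}\Big)^\kappa\le CM_0^\theta f_i^{\kappa/2}f_l^{-b\kappa}\le CM_0^\theta\,\omega_{il}H_l.$$
Stationarity of $L$ under rescaling of $\hat\mu|_{V_i}$, together with (E1), gives
$$NM_0=\sum_j\frac{\hat p_i(X_j)}{\hat p(X_j)}\le CNM_0^\theta.$$
Thus $M_0\le C$. The set in (10) then lies within a bounded distance of $z_l$. It meets a bounded number of cells, one of which has fitted mass at least $c$. ∎
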